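\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\Fut}{\mathrm{Fut}}

\begin{document}
\title{\Large Tight time bounds for growing lines and counters\\ by short-range active self-assembly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the nubot model of active self-assembly can grow a structure when it may not synchronize. To make this precise we define the \emph{range} of a system. At constant range a rule may move an arbitrarily large assembly, but it senses and alters only nearby contacts between monomers. For systems with constant range, a constant number of states and finite space, we show that the optimal expected time to grow a line of length $n$ from the binary encoding of $n$ is $\Theta(\log n\sqrt{\log\log n})$, and that it is $\Theta(\log n\log\log n)$ in linear space. The upper bounds improve on the $O(\log^2 n)$ algorithm of Chen, Xin and Woods, which does synchronize. They also answer those authors' question of whether time $\times$ space $\times$ states can be brought below $n\log^2 n$.

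In the same class of systems, a binary counter that lists $0,\dots,n-1$ in permanent output states takes optimal time $\Theta(\log^{3/2}n)$, and $\Theta(\log^2 n)$ in space linear in its output. All four lower bounds come from one counting argument on future light cones, which gives a trade-off between time, space, states and range.
\end{abstract}

\section{Introduction}\label{sec:intro}
An embryo has to grow exponentially, and it has to stop. Can simple components that talk only to their neighbours do both? The two demands are in conflict. In tissue that doubles at a constant rate, the material between two distant cells grows faster than a signal can cross it. Each small region is then on its own, and a small region of finite-state components cannot remember how many doublings remain.

We measure the cost of this conflict in the \emph{nubot} model of Woods, Chen, Goodfriend, Dabby, Winfree and Yin~\cite{nubots}, in which monomers on a grid change state, appear, disappear and move one another. Movement has two uses in nubot algorithms. One is to make room for new monomers. The other is \emph{synchronization}: a long rigid rod is shifted along a line, and all monomers on the line notice. We show exactly how fast two basic structures, lines and counters, can be grown with a constant number of states when only the first use is available.

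\subsection{Previous work on fast growth}
Woods et al.~\cite{nubots} grow a line of length $n$ in expected time $O(\log n)$ with $O(\log n)$ states. Their algorithm does not synchronize, because each monomer's state holds the number of doublings it has left. They also build binary counters by repeated copying. Chen, Xin and Woods~\cite{CXW} prove that nubots decide every language in $\mathrm{NC}$ in polylogarithmic expected time with a constant number of states. For this they need constant-state lines and counters, and they build both in expected time $O(\log^2 n)$. Their line algorithm takes $n$ in binary, uses space $O(n)\times O(1)$, and synchronizes after every doubling. The first open question of~\cite{CXW} is whether line growth can beat time $\times$ space $\times$ states $=\Omega(n\log^2 n)$. The same paper asks for a formal treatment of algorithms that do not synchronize. Constant-state lines have since been grown by random agitation in place of movement, in time $O(n^{1/3}\log n)$~\cite{agitation}.

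The closest lower bounds are those of Hescott, Malchik and Winslow~\cite{HMW} for the insertion systems of Dabby and Chen~\cite{DC}. An insertion system with finitely many products needs time $\Omega(\log^{3/2}n)$ to reach length $n$, and a deterministic one needs $\Omega(\log^{5/3}n)$. That model is one-dimensional, its monomers never change state, and its rates are concentrations that sum to at most one. Chin, Tsai and Chen~\cite{CTC} rule out exponential line growth for nubots limited to one extra layer and one state change per monomer. Almalki, Gupta and Michail~\cite{AGM} prove lower bounds for centrally controlled growth in terms of the number of turns in a shape. None of these bounds applies to nubots that compute freely in the plane.

Several of our ingredients are known. Cutting out and repeating part of a computation is the idea behind crossing sequences~\cite{Hennie} and window movies~\cite{window}, and the bounds in~\cite{HMW} also exploit the fact that repetition would give infinitely many products. We use Lamport's causal order on events~\cite{Lamport}. Our constructions simulate a synchronous automaton by handshakes, following Nakamura~\cite{Nakamura} and Kahn~\cite{Kahn}. They grow by dividing blocks, as do the counter of~\cite{nubots} and Modanese's expanding cellular automata~\cite{Modanese}.

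\subsection{Main results}\label{sec:results}
A system has \emph{range} $r$ if each rule application depends on, and changes, only the contacts between monomers that are within $r$ contacts of it (Definition~\ref{def:range}). The amount of material moved is not limited. The line algorithm of~\cite{nubots} has constant range, whereas synchronizing a line of length $m$ takes range $\Omega(m)$.

We work in the model of~\cite{CXW}, without agitation. \emph{Throughout, we assume that $O(1)$ transitions are applicable at any one monomer.} This is automatic for a constant number of states. For a growing number of states it prevents a system from speeding up its clock by giving many rules the same left-hand side. Logarithms are to base 2, the number of states is $s\ge2$, and $n$ is sufficiently large.

\begin{thm}[Lines]\label{thm:line}\leavevmode
\begin{enumerate}
\item[(a)] There is a set of nubot rules with $O(1)$ states and range $3$ that, given $n$ in binary, assembles a line of $n$ monomers in space $n\times(h+1)$ and expected time $O(\log n\log\log n/h)$. The height $h$ may be chosen to be $1$, or $\Theta(\sqrt{\log\log n})$, or any admissible value in between (Section~\ref{sec:upper}).
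\item[(b)] Let a system with $s$ states, range $r$ and finite space $S$ assemble a line of $n$ monomers from at most $\sqrt n$ monomers. With $L=\log\log n/\log s$, its expected time is
\[
\Omega\!\left(\log n\cdot\Big(1+\frac{\sqrt L+Ln/S}{r^5}\Big)\right).
\]
If the term $Ln/S$ is omitted, the bound holds for every target with $n$ monomers.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:product}
Among constant-range systems that assemble a line of $n$ monomers from at most $\sqrt n$ monomers, the least value of time $\times$ space $\times$ states is $\Theta(n\log n\log\log n)$.
\end{cor}

Indeed, part (a) with $h=1$ attains this value, and by part (b) the product is $\Omega(sLn\log n)$, where $sL\ge\log\log n$. The algorithm uses the input format of~\cite{CXW}, so it answers the question posed there. Part (b) also explains the state count in~\cite{nubots}: at constant range and finite space, time $O(\log n)$ requires $(\log n)^{\Omega(1)}$ states.

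For counters the cost is a power of $\log n$. The \emph{counter problem} is to list the numbers $0,\dots,n-1$ in binary on a line of length $N=n(\log n+1)$, using output states that are permanent once they appear (Problem~\ref{prob:counter}).

\begin{thm}[Counters]\label{thm:counter}\leavevmode
\begin{enumerate}
\item[(a)] There is a set of nubot rules with $O(1)$ states and range $3$ that solves the counter problem in space $N\times(h+1)$ and expected time $O(\log^2 n/h)$. The height $h$ may be chosen to be $1$, or $\lfloor\sqrt{\log n}\rfloor$, or any admissible value in between.
\item[(b)] Let a system with $s$ states, range $r$ and space $S\le\infty$ assemble the counter, with permanent output states, from at most $\sqrt n$ monomers. With $L=\log n/\log s$, its expected time is
\[
\Omega\!\left(\log n\cdot\Big(1+\frac{\sqrt L+LN/S}{r^5}\Big)\right).
\]
\end{enumerate}
\end{thm}

In both lower bounds the rules and the initial configuration may depend on $n$. For constant range and $O(1)$ states, parts (a) and (b) match at every admissible height. The two extremes are as follows.
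\begin{center}
\begin{tabular}{l|cc}
 & space linear in the output & any finite space\\ \hline
line & $\Theta(\log n\log\log n)$ & $\Theta(\log n\sqrt{\log\log n})$\\
counter & $\Theta(\log^2 n)$ & $\Theta(\log^{3/2}n)$
\end{tabular}
\end{center}

\subsection{Overview of results and paper structure}
Section~\ref{sec:defs} defines the model and the notion of range. Section~\ref{sec:insertion} illustrates both with the only movement our algorithms use.

\subsubsection{Algorithms}
Section~\ref{sec:blocks} shows that short-range nubots can simulate a row of rectangular cellular automata that grow and divide. A block of height $h$ holding $k$ bits divides in $O(k/h+h)$ steps. In Section~\ref{sec:upper} we run $O(\log n)$ generations of such blocks. For a line each block holds its number of remaining divisions, so $k\approx\log\log n$. For a counter it holds its address, so $k=\log n$.

\subsubsection{Proof overview of the lower bounds}
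Suppose a system doubles every $\tau$ steps. One expects the future of a monomer to be determined by what lies within distance about $\tau$, that is, by about $\tau^2$ monomers in the plane or $\tau h$ in a strip of height $h$. If these are too few, some neighbourhood will repeat. The difficulty is that growth need not be uniform and that lines can also \emph{contract} exponentially fast, so a monomer can be influenced by material that was recently very far away.

We avoid this by rescheduling (Section~\ref{sec:causal}). Given an event $x$, we first perform every event that does not depend on $x$. In the resulting configuration the influence of $x$ spreads at bounded speed, whatever grows or contracts behind it. For each final monomer $z$ that depends on $x$, a connected \emph{window} of this configuration is enough to produce $z$. Large windows must overlap heavily, since they all lie near $x$. A double count turns this into a limit on the growth rate (Lemma~\ref{lem:growth}), so a fast system has many small windows, and two of them look alike. In Section~\ref{sec:lower} we replay one on the other. For lines this gives unbounded growth, and for counters it writes some number twice.

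\subsection{Future work and open questions}
The factor $r^5$ is probably not optimal. Our bounds show that time $O(\log n)$ with $O(1)$ states needs range $\Omega((\log\log n)^{1/10})$ for lines and $\Omega(\log^{1/10}n)$ for counters. For larger range they give only $\Omega(\log n)$. What is the exact dependence on $r$?

Theorem~\ref{thm:line}(b) uses the space measure of~\cite{CXW}, a maximum over all reachable configurations. Does it extend to systems that can become arbitrarily large but reach the line with probability one? Does Theorem~\ref{thm:counter}(b) hold when output monomers may be revised?

\section{The nubot model and other definitions}\label{sec:defs}
We recall the model from~\cite{nubots,CXW}. The triangular grid is $\mathbb Z^2$ with the six directions $\pm(1,0)$, $\pm(0,1)$, $\pm(-1,1)$. Site $(i,j)$ is in column $i$ and row $j$. A \emph{configuration} is a finite set of monomers on distinct sites. Each monomer has a state, and each adjacent pair has a rigid, flexible or null bond.

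A \emph{rule} rewrites two adjacent sites, at least one of them occupied, according to their states, bond and relative direction. It may change the states and the bond, create a monomer in the empty site, or delete monomers. A \emph{movement} rule acts on two monomers and turns their relative direction by $60^\circ$, by translating one of them, the arm, through a unit vector. The arm takes with it its \emph{movable set}: the smallest set containing it that can be translated without a collision, a change to a rigid bond or a broken flexible bond, ignoring the bond between the pair. If that set contains the other monomer of the pair, the movement is blocked.

A \emph{transition} is an application of a rule, with a choice of arm if it is a movement. It is \emph{at} the first monomer named in the rule. Every applicable transition occurs at rate 1, and $\lambda=O(1)$ bounds the number applicable at one monomer. A \emph{system} is a rule set with an initial configuration $C_0$. Its \emph{space} is the maximum, over reachable configurations, of the area of the smallest enclosing grid parallelogram. It \emph{assembles} a target if every trajectory evolves to that target, up to translation. In our algorithms every maximal trajectory is finite and ends in the target. Our lower bounds need only that the target always remains reachable.

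\subsection{Range}
The \emph{contact graph} of a configuration joins monomers on adjacent sites, whether or not they are bonded. We write $B_\rho(A)$ for the ball of radius $\rho$ around monomer $A$ in this graph. It lies in a grid hexagon of radius $\rho$, which has $3\rho^2+3\rho+1\le(2\rho+1)^2$ sites.

The \emph{record} of a monomer consists of its state and, for each of the six directions, the identity of the neighbour there (if any) and the bond to it. Records do not contain positions, so a monomer that is carried along together with its neighbours keeps its record. The \emph{pattern} of a set $Q$ of monomers is the collection of their records, with every neighbour not in $Q$ replaced by the word ``outside''. Patterns are compared up to renaming of monomers.

\begin{definition}[Range]\label{def:range}
A system has range $r\ge1$ if the following hold over all reachable configurations and all monomers $A$ in them.
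\begin{enumerate}
\item[(R1)] A transition at $A$ does not delete, or change the record of, any existing monomer outside $B_r(A)$.
\item[(R2)] The pattern of $B_r(A)$, with $A$ marked, determines which transitions are applicable at $A$ and how each of them rewrites the records in $B_r(A)$, including that of any new monomer.
\end{enumerate}
\end{definition}

Constant range forbids sliding one long row along another, and it forbids learning about a distant bond by finding a movement blocked. These are the two halves of synchronization. It also forbids a new monomer from touching a part of the assembly that is far away in the contact graph. Such a contact can be used to synchronize too, by shifting a rod that is held clear of a line and then feeling for it. Every system with space $S$ and connected configurations has range $S$.

\begin{lem}\label{lem:patterns}
Connected sets of at most $V$ monomers have at most $s^{18V}$ different patterns.
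\end{lem}
\begin{proof}
List the monomers in breadth-first order, trying directions in a fixed order. For each, write its state and one of seven symbols per direction: empty, or inside or outside with one of three bonds. The list determines the relative positions and hence the pattern. There are at most $(7^6s+1)^V\le s^{18V}$ lists.
\end{proof}

\subsection{Two growth problems}
\begin{problem}[Binary line growth~\cite{CXW}]\label{prob:line}
Input: a rigid horizontal line of $\lfloor\log n\rfloor+1$ monomers that spells $n$ in binary. Output: a line of $n$ monomers.
\end{problem}

\begin{problem}[Counter]\label{prob:counter}
Input: a rigid horizontal line of $k$ monomers, where $n=2^k$. Output: a rigid line made of $n$ \emph{segments}. For $i=0,\dots,n-1$, segment $i$ is the $k$-bit encoding of $i$ followed by a separator, written in three output states $\mathtt 0,\mathtt 1,\#$. Output states must be \emph{permanent}: a monomer in an output state never changes state or disappears, and a rigid bond between two such monomers never changes its type or direction.
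\end{problem}

Permanence is the analogue of the condition that~\cite{CXW} places on the answer monomer of a decision problem.

\section{Example: a short-range insertion routine}\label{sec:insertion}
The following version of the insertion routine of~\cite{nubots} moves half of the assembly but disturbs only a few contacts. Two monomers \emph{meet} when a rule is applied to them.

\begin{lem}\label{lem:insertion}
Let a configuration be connected by rigid bonds, with $X$ at $(0,0)$ and $Y$ at $(1,0)$. Suppose that $Y$ is alone in its column, that $XY$ is the only non-null bond between columns $0$ and $1$, and that columns $-1,\dots,2$ are empty below row $0$. Then a fixed sequence of $12$ transitions moves the two sides one unit apart and inserts a new monomer, rigidly bonded to $X$ and $Y$. Each transition obeys (R1) and (R2) with $r=3$, and the configuration stays connected by rigid bonds.
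\end{lem}

\begin{proof}
\textbf{Algorithm description.} All new bonds are rigid, and each new monomer is bonded to its creator.
\begin{center}
\begin{tabular}{rl@{\qquad}rl}
1. & $X$ meets $Y$. & 7. & $X$ creates $M$ at $(1,0)$.\\
2. & $X$ creates $P$ at $(0,-1)$. & 8. & $M$ bonds to $Y$.\\
3. & $P$ creates $P'$ at $(1,-1)$. & 9. & $Y$ deletes $P'$.\\
4. & $P'$ bonds to $Y$. & 10. & $Y$ meets $M$.\\
5. & $Y$ and $X$ drop their bond. & 11. & $M$ deletes $P$.\\
6. & $X$ moves $P$ to $(1,-1)$. & 12. & $M$ meets $X$.
\end{tabular}
\end{center}
Consecutive steps share a monomer, so a constant number of states enforces this order.

\paragraph{Correctness.} In step 6 the movable set of $P$ consists of $P$ and everything in columns $\ge1$, so the move is never blocked. Choosing $X$ as the arm gives the same result up to translation. The only records that change belong to $X$ and its neighbours, and they always change in the same way. In the other steps, every monomer whose record changes is within three contacts of the rule. The farthest is $Y$ in step 7, along the path $X,P,P',Y$. This path also keeps the two sides rigidly connected from step 5 to step 8.
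\end{proof}

\section{Simulating blocks that grow and divide}\label{sec:blocks}
A \emph{block} is a rectangular array of finite-state cells, of width at least 2, whose bottom row is in row 0. Each block is followed on its right by one inactive cell in row 0, its \emph{spacer}, and then by the next block. In a \emph{block automaton} every block runs the same deterministic synchronous cellular automaton, on its own clock. A cell sees its neighbours below, left, above and right within its block, and knows which of them are missing. In each step a block may also perform at most one of four operations, requested by the state of a bottom cell.
\begin{description}
\item[Raise] (bottom left cell). A blank row is added on top.
\item[Widen] (bottom right cell). A blank column is inserted between the block and its spacer.
\item[Cut] (an interior bottom cell). That cell's column is replaced by a spacer, leaving two blocks.
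\item[Stop] (bottom left cell). The upper rows vanish. The bottom cells and the spacer take output states determined by their current states.
\end{description}
A run starts from one block of height 1 that holds the input. A \emph{lineage} follows this block, choosing one of the two parts at each cut. If $h$ is the greatest height in the run, the \emph{cost} of the run is the maximum over lineages of the number of steps plus $h$ times the number of cuts.

\begin{lem}\label{lem:blocks}
For every block automaton there is a nubot rule set with $O(1)$ states and the following property. Suppose that on an input of length $\ell$ all blocks stop, and that the run has cost $m$, greatest height $h$ and output length $N$. Then the rules assemble the output from the input with range $3$, in space $N\times(h+1)$ and expected time $O(\ell+m)$. Output states are permanent.
\end{lem}

\begin{proof}
\textbf{Construction details.} Each cell is a monomer. Row 0 is bonded rigidly, as is each column, and there are no other bonds outside the insertion routine. The leftmost input monomer detects the empty site to its left and sends a start signal along the input. The rightmost one then creates the first spacer.

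From then on the state of every monomer names the single adjacent site with which it must interact next, and output states name none. A rule applies only to two monomers that name each other, or to a monomer and the empty site it has to fill. In each case the rule is unique.

One step of a block is simulated by a \emph{wave}. Each monomer meets its neighbours below, left, above and right, in that order, skipping those that are missing. At a meeting the two exchange their cell states. At its last meeting of the wave a monomer updates its cell state. The operations travel with the wave, as follows.
\begin{itemize}
\item A request to raise is passed along row 0 and up every column. Each top monomer uses its ``above'' turn to create a monomer.
\item A request to widen is passed up the last column. The bottom monomer uses its ``right'' turn to run the insertion routine with the spacer, and the others use theirs to meet the new column. Each new monomer learns from its left neighbour whether it is in the top row. If it is not, it creates the monomer above it.
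\item A request to cut is passed up its column. Since ``below'' comes first, each monomer there can tell its left and right neighbours during the same wave. The column then deletes itself from the top down, each monomer being removed by the one beneath it. Only after that does the bottom monomer act as a spacer.
\item A request to stop spreads like a request to raise, and is also passed to the spacer. Every column then deletes itself down to row 0. Each bottom monomer takes its output state at its last meeting.
\end{itemize}

\paragraph{Range and space analysis.} Every column is at all times an unbroken stack standing on row 0, and no row of a block extends to the right of its bottom row. So the hypotheses of Lemma~\ref{lem:insertion} hold whenever the routine is called, and activity elsewhere does not disturb them. Suppose $(i,j)$ creates a monomer at $(i,j+1)$. The other possible neighbours of the new monomer are $(i+1,j)$ and $(i-1,j+1)$, which touch the creator, and $(i+1,j+1)$ and $(i-1,j+2)$, which stand on those two. A deletion changes only the records of the deleted monomer's neighbours. Hence the range is 3. Only rows $-1,\dots,h-1$ are used, and the length never decreases, which gives the space bound.

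\paragraph{Time analysis.} A monomer waits for one particular meeting and no movement is ever blocked, so an applicable meeting stays applicable until it happens. Each monomer therefore has the same sequence of meetings in every trajectory. The meetings form a fixed dependency graph of in-degree at most 2. To see that it is acyclic and shallow, we assign increasing round numbers along it, counting an insertion as one meeting.

Number the input columns $1,\dots,\ell$, and give each new column the number of its left neighbour plus one. In wave $t$, schedule the meeting of $(i,j)$ with the site above in round $4t+2(i+j)$, and its meeting with the site to the right one round later. The four meetings of $(i,j)$ then fall in the rounds $4t+2(i+j)+c$ for $c=-2,-1,0,1$, in the required order and before those of wave $t+1$. The same formula serves for the new column in a widening. If column $i$ starts deleting itself after wave $t$, it can finish by round $4t+2i+3h$. So after a cut it suffices to postpone all later waves of both parts by $3h$ rounds. Column numbers are at most $\ell+m$, and $h\le m+1$. Allowing for the start signal and the 12 steps of each insertion, the graph has depth $D=O(\ell+m)$.

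The number of monomers at most doubles from one level of the graph to the next, so the graph has $2^{O(D)}$ vertices and $2^{O(D)}$ paths. The finishing time $T$ is the maximum over paths of a sum of at most $D$ independent exponential variables of rate at least 1. Thus $\mathrm E[e^{T/2}]\le 2^{O(D)}\cdot2^D$, and Jensen's inequality gives $\mathrm E[T]=O(D)$.
\end{proof}

\section{Fast line and counter growth at constant range}\label{sec:upper}
Call an integer function $h(k)$ \emph{admissible} if $1\le h(k)\le\sqrt k$ and a multitape Turing machine computes it from $1^k$ in time $O(k)$. Both $1$ and $\lfloor\sqrt k\rfloor$ are admissible. We use the standard fact that a row of cells can simulate a multitape Turing machine with constant slowdown, keeping all heads in one fixed cell, as long as the tapes have length linear in that of the row~\cite{Cole,Smith}.

The \emph{register} of a block of height $h$ is its last $w$ columns, read row by row. The following routines take $O(w+h)$ steps. In each, a signal up the first column of the register starts the rows, and an echo down that column reports that they have finished.
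\begin{itemize}
\item \emph{Increment.} Each row tests whether it is all ones. A carry runs up the first column, and the rows that it reaches add one. Decrementing, testing for zero, and finding and then reading or writing the first cell with a given mark are done in the same way.
\item \emph{Divide.} The bottom row sends $w+1$ tokens to its right end, and each token causes a widening. Every row copies its $w$ register cells to its last $w$ cells. The column between the two copies is cut. The old block is now as it was, and a new block of width $w$ holds a copy of its register.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:line}(a)]
Let $\ell=\lfloor\log n\rfloor+1$, $k=\lceil\log(\ell+1)\rceil$ and $h=h(k)$. Let $W\ge4$ be the least power of two with $(W-1)h\ge k$, and let $w=W-1$. A register can hold any integer up to $\ell$, and $w+h=O(k/h)$.

\paragraph{Workers.} A \emph{worker} is a block of width $w$. If its register holds 0 it stops. Otherwise it decrements the register and divides into two workers. Counting spacers, a worker that starts with value $j$ ends as exactly $2^jW$ monomers.

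\paragraph{The input block.} A Turing machine with its heads at the right end of the input computes $k$, $h$, $W$ and the numbers $q$ and $a$ given by
\[
n-\ell-W=qW+a,\qquad 0\le a<W .
\]
This takes $O(\ell)$ steps, because $W$ is a power of two. The block is raised to height $h$ and then widened $a+w$ times, and its register is set to 0. For $j=0,\dots,\ell-1$ it does the following: if bit $j$ of $q$ is 1, it divides to release a worker with value $j$, and in either case it increments its register. The heads are within $O(w)$ cells of the register, so each iteration takes $O(w+h)$ steps. Then the block stops, leaving $\ell+a+W$ monomers including its spacer. The workers supply $qW$ more, for a total of $n$.

\paragraph{Time, space and states analysis.} After $O(\ell)$ steps of preparation, a lineage passes through at most $\ell$ iterations and $\ell$ generations of workers. Each takes $O(w+h)$ steps and at most one cut. The cost is $O(\ell k/h)$, and Lemma~\ref{lem:blocks} applies.
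\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}(a)]
Let $k=\log n$, $h=h(k)$ and $w=\lceil k/h\rceil$. In $O(k)$ steps the input block rises to height $h$, takes its last $w$ columns as its register, and marks $k$ register cells as free. While a block has a free cell, it divides. The left part writes 0 in its first free cell and the right part writes 1. After $k$ generations the blocks hold $0,\dots,n-1$ in order from left to right.

A block with no free cell fetches its bits one at a time. It sends each bit to the left end of its bottom row and from there to the right, without waiting for it to arrive. A bit settles in the first cell that has no output bit, and causes a widening if there is no such cell. Every block had width at most $k$, so it ends with width exactly $k$. It then stops, and its spacer becomes the separator. The cost is $O(k(w+h))=O(k^2/h)$, and Lemma~\ref{lem:blocks} applies.
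\end{proof}

\section{Causal structure of short-range growth}\label{sec:causal}
Fix a system of range $r$ and put $b=(2r+1)^2$. The \emph{events} of a finite trajectory from $C_0$ are its transitions. An event $x$ at monomer $A_x$ \emph{touches} the monomers of $B_r(A_x)$, taken just before $x$, and any monomer that $x$ creates. It touches at most $b$ monomers.

We also allow \emph{inspections} to be appended to the trajectory. An inspection is a dummy event $x$ that changes nothing. It touches one monomer $A_x$ of the final configuration and possibly one neighbour of $A_x$.

Let $<$ be the transitive closure of the relation ``$x$ comes before $y$ and they touch a common monomer''. The events that touch a given monomer form a chain. For each monomer touched by $x$, the next event to touch it is a \emph{successor} of $x$. An event has at most $b$ successors, and every $y>x$ is reached from $x$ through successors. Every event lies at or above the first event to touch some monomer of $C_0$. The \emph{depth} $d(x)$ is the number of events in a longest chain ending at $x$, and the depth of a trajectory is the greatest depth of its events.

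\subsection{Time and depth}
\begin{lem}\label{lem:time}\leavevmode
\begin{enumerate}
\item[(a)] If $|C_0|\le\sqrt n$, the expected time to reach $n$ monomers is $\Omega(\log n)$.
\item[(b)] If every trajectory to the target has depth at least $D$, where $D\ge1+\log|C_0|$ is an integer, the expected time to reach the target is $\Omega(D/r^4)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Each monomer causes births at rate at most $\lambda$, so the expected number of monomers born by time $t$, including the initial ones, is at most $\sqrt n\,e^{\lambda t}$. Apply Markov's inequality at $t=\ln(\sqrt n/2)/\lambda$.

(b) An event of depth $D$ ends a chain of $D$ events, each a successor of the one before, that starts with the first event to touch some initial monomer. We can specify such a chain in advance by naming that monomer and, at each event, which of the touched monomers to follow (in a fixed order of relative positions). There are at most $|C_0|b^D$ specifications. Whatever the history, a given monomer is touched at rate at most $\lambda b$. So a specified chain is completed by time $t$ with probability at most $(\lambda bt)^D/D!$. Some chain is completed with probability at most $|C_0|(e\lambda b^2t/D)^D$, which is at most $1/2$ for $t=D/(2e\lambda b^2)$.
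\end{proof}

\subsection{Rescheduling and replay}
A \emph{down-set} is a set of events that contains everything below each of its members.

\begin{lem}\label{lem:replay}\leavevmode
\begin{enumerate}
\item[(a)] The events of a down-set $I$ can be performed from $C_0$ in any order consistent with $<$. Afterwards each monomer has the record it had, in the original trajectory, after the last event of $I$ that touches it. If there is no such event, it has its initial record.
\item[(b)] Suppose a sequence of transitions from a reachable configuration touches only the monomers of a set $Q$ and those that the sequence creates. Then it can be replayed on any set with the same pattern as $Q$ in any reachable configuration. The surviving and created monomers end with the same pattern in both cases, and no other record changes.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Use induction, and let $x$ be the next event. For each existing monomer touched by $x$, exactly those events that touched it before $x$ have been performed. So these monomers have the records they originally had just before $x$. They therefore form the ball $B_r(A_x)$, with the same pattern. By (R2) the event is applicable and has the same effect, and by (R1) it changes nothing else.

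(b) Again use induction. If $B_r(A)\subseteq Q$, the pattern of $Q$ determines this ball and its pattern. By (R2) the corresponding transition applies to the copy and rewrites the ball in the same way. By (R1), records outside the ball do not change, and hence neither do the contacts that leave it. So the two sets again have equal patterns.
\end{proof}

\subsection{Windows}
Let $\Fut(x)=\{y:y\ge x\}$ and $[x,z]=\{y:x\le y\le z\}$. The events outside $\Fut(x)$ form a down-set. Let $C_x$ be the reachable configuration obtained by performing them. For $z\ge x$, the \emph{window} $Q(x,z)$ is the set of monomers of $C_x$ touched by events of $[x,z]$. Its pattern is taken in $C_x$. The events of $[x,z]$ can be performed from $C_x$, and they touch only the window and the monomers that they create.

If a monomer $Y$ of $C_x$ is touched by $\Fut(x)$, let $e_x(Y)$ be the first event of $\Fut(x)$ to touch it, and let $\delta_x(Y)=d(e_x(Y))-d(x)$. Note that $Y\in Q(x,z)$ if and only if $e_x(Y)\le z$.

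\begin{lem}\label{lem:cone}
For such a monomer $Y$, the contact graph of $C_x$ has a path from $A_x$ to $Y$ of length at most $2r(\delta_x(Y)+1)$ that lies inside $Q(x,e_x(Y))$. In particular, every window is connected.
\end{lem}
\begin{proof}
Use induction on $\delta_x(Y)$, and let $y=e_x(Y)$. If $y=x$ then $Y\in B_r(A_x)$ and the claim is clear. Otherwise perform $[x,y]\setminus\{y\}$ from $C_x$, and call a monomer \emph{used} if one of these events touches it. The monomer $Y$ is unused. Since $y>x$, the event $y$ touches some used monomer. There is a path of length at most $2r$ from $Y$ to that monomer through monomers touched by $y$. Follow it as far as its first used monomer $X$.

The monomers before $X$ on this path still have the records they had in $C_x$. One of these records names $X$, so $X$ is in $C_x$, and so is the whole path from $Y$ to $X$. Moreover $e_x(X)<y$, so $\delta_x(X)\le\delta_x(Y)-1$. Join this path to the one that induction gives for $X$.
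\end{proof}

\subsection{Fast growth needs small windows}
Designate some maximal events as \emph{sinks}, and let $Z(x)$ be the set of sinks in $\Fut(x)$. An event $x$ is a \emph{fork} if $|Z(x)|\ge2$ and no successor $y$ has $Z(y)=Z(x)$. In that case $Z(y)\subsetneq Z(x)$ for all $y>x$.

Fix an integer $\tau\ge1$ and a number $H\in[1,\infty]$, and put
\[
\beta(\rho)=(2\rho+1)\min(2\rho+1,H),\qquad V=25\,\beta(2r\tau).
\]
An event $x$ is \emph{thin} if, for every $y\ge x$ and every $\rho$, all balls of radius $\rho$ in $C_y$ have at most $\beta(\rho)$ monomers. When $H=\infty$ every event is thin. A fork $y$ is a \emph{bottleneck} for $z\in Z(y)$ if $|Q(y,z)|\le V$.

\begin{lem}[Growth lemma]\label{lem:growth}
Let all events have depth at most $D$. Let $f_j(x)$ be the number of sinks $z\in Z(x)$ such that no chain in $[x,z]$ contains more than $j$ bottlenecks for $z$. If $x$ is thin, then for all $j\ge0$,
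\[
f_j(x)\le(2b)^j\,2^{(D-d(x))/\tau}.
\]
\end{lem}
\begin{proof}
Call the right-hand side $F$, and note that $F\ge1$. Events above a thin event are thin, so we may use downward induction on $d(x)$, for all $j$ at once. If $|Z(x)|\le1$ there is nothing to prove. If a successor $y$ has $Z(y)=Z(x)$, then $f_j(x)\le f_j(y)\le F$. So let $x$ be a fork. We split the sinks counted by $f_j(x)$ into two kinds.

\paragraph{Small windows.} Suppose $|Q(x,z)|\le V$. Then $x$ is a bottleneck for $z$, so $j\ge1$, and $z$ is counted by $f_{j-1}(y)$ for some successor $y$ of $x$. There are at most $b\cdot F/(2b)=F/2$ such sinks.

\paragraph{Large windows.} Let $m$ of the sinks have $|Q(x,z)|>V$. The event $x$ itself touches at most $\beta(r)\le V/25$ monomers of $C_x$. Every other $Y\in Q(x,z)$ satisfies $x<e_x(Y)\le z$, so $z$ is counted by $f_j(e_x(Y))$. Counting the pairs $(z,Y)$ in two ways and using induction,
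\[
\frac{24V}{25}\,m\;\le\sum_{Y:\,e_x(Y)>x}f_j(e_x(Y))\;\le\;F\sum_Y2^{-\delta_x(Y)/\tau}.
\]
By Lemma~\ref{lem:cone}, the monomers with $i\tau\le\delta_x(Y)<(i+1)\tau$ lie in a ball of radius $2r\tau(i+1)$ in $C_x$. There are at most $(i+1)^2\beta(2r\tau)$ of them. Therefore
\[
\sum_Y2^{-\delta_x(Y)/\tau}\le\frac V{25}\sum_{i\ge0}(i+1)^22^{-i}=\frac{12V}{25},
\]
and $m\le F/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We need two more lemmas. The first limits the number of bottlenecks, and the second lets us use a space bound.

\subsection{Pumping and space}
\begin{lem}\label{lem:pump}
Suppose the system has finite space. If $x<x'\le z$, where $x$ is a fork and $z$ is a sink, then $Q(x,z)$ and $Q(x',z)$ have different patterns.
\end{lem}
\begin{proof}
Let $U=[x,z]\setminus\Fut(x')$. The events of $U$ together with those outside $\Fut(x)$ form a down-set, so we can perform $U$ from $C_x$. Let $R$ be the set of monomers then present that belong to $Q(x,z)$ or were created by $U$.

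First, $R$ contains $Q(x',z)$ with the records it has in $C_{x'}$. Indeed, let $Y\in Q(x',z)$. Some event of $[x',z]$ touches $Y$, so every event outside $\Fut(x')$ that touches $Y$ is below $z$. All of these events have been performed, and no event of $\Fut(x')$ has. By Lemma~\ref{lem:replay}(a), $Y$ is present with the same record as in $C_{x'}$. Either $Y$ was in $C_x$, and then it is in $Q(x,z)$, or it was created by $U$.

Second, $R$ contains a further monomer. As $x$ is a fork, there is a sink $z^*\in Z(x)\setminus Z(x')$. It is maximal and differs from $z$, so it is not in $U$. A chain of successors from $x\in U$ to $z^*$ therefore has a step from some $u\in U$ to some $y\notin U$, where $y$ is the next event after $u$ to touch a monomer $Y$. Then $Y\in R$. If $Y$ were in $Q(x',z)$, an event of $[x',z]$ would touch it after $u$, so $y\le z$. Since $y\notin U$, this would give $x'\le y\le z^*$, a contradiction.

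Now suppose the two patterns are equal. Then $U$ turns a set with this pattern into a strictly larger set that contains the pattern again. By Lemma~\ref{lem:replay}(b) we can repeat this indefinitely, so the number of monomers is unbounded. This contradicts finite space.
\end{proof}

A space bound $S$ does not by itself confine a system to a strip, since the assembly could be tall while it is still short. Asynchrony closes this gap: any one region can be delayed until much of the line is finished.

\begin{lem}\label{lem:thin}
Let the trajectory end in a straight line of $N$ monomers. Suppose the system has space $S<N^2/25$, and all events have depth at most $D$, where $(4rD+1)^2\le N/10$. If $\Fut(x)$ touches at most $N/2$ monomers of the final line, then $x$ is thin for $H=5S/N$.
\end{lem}
\begin{proof}
The hypothesis passes to every $y\ge x$, so it suffices to consider $C_x$. By Lemma~\ref{lem:cone}, the monomers of $C_x$ touched by $\Fut(x)$ lie in a hexagon of radius $2rD$. The monomers of the final line not touched by $\Fut(x)$ are present in $C_x$ with their final records. So each maximal run of them in the final line is also a straight run in $C_x$.

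If such a run contains neither end of the line, then in $C_x$ it lies between two touched monomers, and by convexity it lies in the hexagon. These runs hold at most $(4rD+1)^2\le N/10$ monomers in all. There are at most two other runs, so one of them has at least $N/5$ monomers.

Enclose $C_x$ in a grid parallelogram of area at most $S$. If neither side were parallel to this run, both would have length at least $N/5$, contrary to $S<N^2/25$. So one side has length at least $N/5$, and the other at most $H$. Thus $C_x$ lies on at most $H$ parallel grid lines, each of which meets a ball of radius $\rho$ in at most $2\rho+1$ sites.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:line}(b) and~\ref{thm:counter}(b)}
\begin{proof}
Let $L$ be as in the relevant theorem, and let $N$ be the number of monomers in the target, so $N=n$ in Theorem~\ref{thm:line}.

\paragraph{Parameters.} Of the two choices
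\[
\text{(i)}\quad H=\infty,\ \ \tau=\Big\lfloor\frac{\sqrt L}{300\,r}\Big\rfloor,
\qquad\qquad
\text{(ii)}\quad H=\frac{5S}N,\ \ \tau=\Big\lfloor\frac{L}{18000\,rH}\Big\rfloor,
\]
take the one with larger $\tau$. If the target is not a line, or if $S=\infty$, take (i). When $\tau<16$ the claimed bound is $\Omega(\log n)$, which is Lemma~\ref{lem:time}(a). So assume $\tau\ge16$. Then $r,\tau\le L\le\log n$, and in case (ii) also $S\le N\log n$.

We have $V\le625r^2\tau^2$ in case (i) and $V\le125r\tau H$ in case (ii), so $V\le L/144$ in both. By Lemmas~\ref{lem:patterns} and~\ref{lem:cone}, the windows of bottlenecks have at most $K=\lfloor s^{L/8}\rfloor$ different patterns. Here $K\le(\log n)^{1/8}$ in Theorem~\ref{thm:line} and $K\le n^{1/8}$ in Theorem~\ref{thm:counter}.

We show that every trajectory to the target has depth at least $(\tau/8)\log n$. Lemma~\ref{lem:time} then gives expected time $\Omega((1+\tau/r^4)\log n)$, as claimed. Suppose some trajectory has smaller depth.

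\paragraph{Sinks.} For Theorem~\ref{thm:line}, append one inspection of each final monomer, and let these be the sinks. For Theorem~\ref{thm:counter}, append $2\log n$ inspections for each segment. They touch its adjacent pairs from left to right, and then again from right to left. The last is the sink of that segment. In both cases there are $n$ sinks, and all events have depth at most $D=(\tau/4)\log n$. Put
\[
G=2^{D/\tau}=n^{1/4}.
\]
Both $b$ and $D$ are $O(\log^2n)$. An event that touches a final monomer lies at or below the corresponding sink. So, by Lemma~\ref{lem:thin} in case (ii) and trivially in case (i),
\begin{equation}\label{eq:thin}
\text{every event $x$ with $|Z(x)|\le n/2$ is thin.}
\end{equation}

\paragraph{Lines and other targets.} Since $|C_0|\le\sqrt n$, some event has $|Z(x)|\ge\sqrt n$. Take a maximal such event $x$. Its successors each have fewer than $\sqrt n$ sinks, so $|Z(x)|<b\sqrt n\le n/2$, and $x$ is thin. By Lemma~\ref{lem:pump}, no chain contains more than $K$ bottlenecks for the same sink. Lemma~\ref{lem:growth} gives
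\[
\sqrt n\le|Z(x)|=f_K(x)\le(2b)^KG=n^{1/4+o(1)},
\]
a contradiction. This proves Theorem~\ref{thm:line}(b).

\paragraph{Counters.} We first prove a claim.
\begin{quote}
$(\ast)$ If $y$ is a bottleneck for $z$, $y'$ is a bottleneck for $z'$, and $Q(y,z)$ and $Q(y',z')$ have the same pattern, then $z'\in Z(y)$.
\end{quote}
Suppose $z'\notin Z(y)$. Then $\Fut(y)$ touches no monomer of the segment of $z'$. So that segment is present in $C_y$ in its final form, and it is disjoint from $Q(y,z)$. The fork $y'$ is not an inspection, since an inspection has only one sink at or above it. A chain of successors from $y'$ to $z'$ therefore enters the inspections during the left-to-right sweep, and $[y',z']$ contains the whole return sweep. Hence every monomer of the segment belongs to $Q(y',z')$ or is created by $[y',z']$, and performing $[y',z']$ from $C_{y'}$ leaves the segment in its final form. Replay these events on $Q(y,z)$ in $C_y$. We reach a configuration with two disjoint copies of the segment. Both are permanent, so the target is no longer reachable. This proves $(\ast)$.

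Now call all sinks \emph{live}, and repeat the following. If some event has more than $G$ live sinks at or above it, take a maximal such event $x$ and declare all of $Z(x)$ dead. By maximality, each round kills at most $bG$ sinks.

Suppose there were $K+1$ rounds. In each of them $|Z(x)|\le(K+1)bG\le n/2$, so $x$ is thin by~\eqref{eq:thin}, and Lemma~\ref{lem:growth} gives $f_0(x)\le G$. Thus some live sink $z\in Z(x)$ has a bottleneck $y\ge x$. Choose one such pair $(y,z)$ in each round. A sink $z'$ chosen in a later round is still live, so it is outside $Z(x)\supseteq Z(y)$. By $(\ast)$, the $K+1$ chosen windows have different patterns, which is impossible.

So the process ends after at most $K$ rounds. At that point no event has more than $G$ live sinks at or above it, so at most $|C_0|G$ sinks are live. Therefore
\[
n\le KbG+|C_0|G\le n^{3/8+o(1)}+n^{3/4},
\]
a contradiction. This proves Theorem~\ref{thm:counter}(b).
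\end{proof}

\end{document}
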